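\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assume}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}_\eta}

\title{Eigenvector error for sparse covariance matrices\\ is governed by localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a $p\times p$ covariance matrix with bounded spectrum are typically $1/p$ apart. Taylor, Restrepo and Meyer argued that the sample size $n$ must then reach order $p^2$ before sample eigenvectors become accurate. Their test matrices were sparse graph Laplacians, and we ask how many samples are needed by an estimator that uses this sparsity. For random edge and vertex weights on an arbitrary graph of bounded degree, the answer depends on the number $m$ of coordinates over which the eigenvectors are spread. If $n\gg p^2/m$, a masked sample covariance matrix recovers almost all eigenvectors. If $n\ll p^2/m$, every estimate of the $i$th eigenvector is asymptotically orthogonal to it, for almost all $i$. Delocalized eigenvectors are therefore the easiest to estimate, and no such ensemble can be learned from $o(p)$ samples. We also show that, even when the estimates may be relabeled, their overlap with a typical eigenvector cannot exceed the norm of its $\mathcal O(n)$ largest coordinates by more than a small error. None of these results assumes anything about eigengap statistics. For the Laplacian of a random regular graph, the masked estimator succeeds with $p(\log p)^{\mathcal O(1)}$ samples.

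\medskip\noindent
\emph{Keywords:} covariance matrix, eigenvector error, graph Laplacian, inverse participation ratio, Anderson model, noise sensitivity.
\end{abstract}

\section{Introduction}

Eigenvectors of covariance matrices are used throughout the sciences to summarize data, and it is important to know how large a sample they require. Let $C$ be a $p\times p$ covariance matrix with eigenvalues $\lambda_1<\dots<\lambda_p$ and unit eigenvectors $u_1,\dots,u_p$. Let $\tilde u_i$ be the corresponding eigenvectors of the sample covariance matrix $\tilde C$ of $n$ Gaussian observations. For fixed $p$ and $n\to\infty$, the classical theory \citep[Theorem 13.5.1]{anderson} gives
\begin{equation}\label{eq:anderson}
\E\|u_i-\tilde u_i\|^2\sim\frac{h_i}{n},\qquad h_i=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.
\end{equation}
\citet{trm} studied $h_i$ when $C$ is itself drawn from a matrix ensemble. Since eigengaps are of order $1/p$, they found that $h_i$ is of order $p^2$ with a heavy tail, and they concluded that $n$ must grow at least like $p^2$. They tested their predictions on Laplacians of random regular graphs, whose sparsity made the computations cheap.

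A sparse matrix has only $\mathcal O(p)$ unknown entries. This raises a question about their example: \emph{does the sparsity of $C$ lower the number of samples needed for its eigenvectors, and by how much?}

Existing theory does not decide this. One can discard the entries of $\tilde C$ outside the sparsity pattern, by thresholding or masking \citep{bl,elk,lv}. With a bounded number of entries per row, the error in operator norm is then $\mathcal O(\sqrt{\log p/n})$. At eigengaps of order $1/p$, however, the theorem of \citet{dk} gives consistency only for $n\gg p^2\log p$. The relative bounds of \citet{jw} are finer, and we use their idea in one example. Sparse principal component analysis \citep{bjnp} concerns a few sparse leading eigenvectors, whereas here all $p$ eigenvectors are of interest and they may be dense. The lower bounds of \citet{wahl} rely on rotating $C$, which destroys its sparsity.

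Our first main result is that masking replaces $p^2$ by $p^2\|u_i\|_4^4$, on average over the ensemble and with no logarithmic factor. The quantity $\|u\|_4^4=\sum_xu(x)^4$ is the inverse participation ratio. It equals $1/m$ for a unit vector spread evenly over $m$ coordinates. Our second main result is a lower bound for all estimators. For eigenvectors spread over $m$ coordinates, the two results give an all-or-nothing threshold at
\begin{equation}\label{eq:threshold}
n\asymp p^2/m .
\end{equation}
In contrast with sparse principal component analysis, concentration of the eigenvectors makes the problem harder. Part of this difficulty lies in deciding which eigenvector is the $i$th, and our third main result bounds what can be learned when the labels are ignored.

The scale \eqref{eq:threshold} can be guessed from first-order perturbation theory. Independent errors of size $n^{-1/2}$ in the diagonal entries move $\lambda_i$ by about $n^{-1/2}\|u_i\|_4^2$, which should be compared with the gap $1/p$. Such links between sensitivity and localization are familiar in physics \citep{et,fm,tvpl}. Rigorous results on the sensitivity of eigenvectors to noise have been obtained for Wigner-type matrices and for random graphs of growing degree \citep{chatterjee,blz,blee,zk}. Our lower bounds hold for an arbitrary bounded matrix with a random diagonal, a setting in which neither a local spectral law nor eigengap universality is available. They combine rank-one spectral averaging \citep{wegner,sw} with the integration by parts behind the van Trees inequality \citep{gl}. The new step is a comparison of phases in the resolvent, described in section~\ref{sec:main2}.

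Section~\ref{sec:main} states the main results, section~\ref{sec:examples} applies them to three ensembles, and section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendices.

\section{Main results}\label{sec:main}

We specify the ensemble in section~\ref{sec:model}. Section~\ref{sec:main1} gives the upper bound. Sections~\ref{sec:main2} and~\ref{sec:main3} give the lower bounds with and without labels.

\subsection{Model specification and assumptions}\label{sec:model}

Let $\mathcal G$ be a simple graph on $\{1,\dots,p\}$, $p\ge3$, with all degrees at most $k$. The index $\alpha$ runs over its vertices and edges. Put $b_x=e_x$ for a vertex and $b_{xy}=e_x-e_y$ for an edge. The population covariance matrix is
\begin{equation}\label{eq:model}
C=C(\omega)=A+\sum_\alpha\omega_\alpha b_\alpha b_\alpha^T .
\end{equation}
For $A=0$, this is a weighted graph Laplacian plus a diagonal matrix of variances. We fix a constant $K>1$.

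\begin{assume}\label{as:A}
The matrix $A$ is deterministic and positive semi-definite, and $\|A\|\le K$.
\end{assume}

\begin{assume}\label{as:w}
The weights $\omega_\alpha$ are independent. Their densities are $\varphi_\alpha=\psi_\alpha^2$, where $\psi_\alpha\in C^2(\R)$ is nonnegative, is supported in $[1/K,K]$, and satisfies $|\psi_\alpha|,|\psi_\alpha'|,|\psi_\alpha''|\le K$.
\end{assume}

The spectrum of $C$ lies in $[1/K,\Lambda]$, where $\Lambda=(2k+2)K$, and it is almost surely simple by \eqref{eq:wm} below. Given $C$, we observe independent vectors $X_1,\dots,X_n\sim\mathcal N(0,C)$ and set $\tilde C=n^{-1}\sum_tX_tX_t^T$. The \emph{masked estimator} is
\begin{equation}
\hat C_{xy}=\begin{cases}\tilde C_{xy},&\text{if $x=y$ or $xy$ is an edge},\\ A_{xy},&\text{otherwise}.\end{cases}
\end{equation}
Its eigenvectors $\hat u_i$ are ordered by eigenvalue, with signs chosen so that $\ip{u_i}{\hat u_i}\ge0$. When $A=0$, the graph need not be known in advance, since thresholding $|\tilde C_{xy}|$ at $1/(2K)$ finds it with high probability once $n\gg\log p$.

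In the lower bounds, an \emph{estimator} is any real orthonormal basis $v_1,\dots,v_p$ computed from the data. It may use $\mathcal G$, $A$, the densities, and even the true edge weights.

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $k$ and $K$. Eigenvectors in different parts of the spectrum can behave differently, so we average over an interval $I$:
\[
\Av_I[F_i]=\frac1p\,\E\sum_{i:\,\lambda_i\in I}F_i .
\]
The expectation is over both the ensemble and the data. The spread of the eigenvectors enters through
\begin{equation}
\iota_I=\Av_I\big[\|u_i\|_4^4\big],\qquad
\nu_I(s)=\Av_I\Big[\sum_xu_i(x)^2\,\one\{u_i(x)^2\le s\}\Big].
\end{equation}
These are the mean and the distribution function of one quantity, namely $u_i(x)^2$ at a coordinate $x$ drawn with probability $u_i(x)^2$.

\subsection{Main result 1: Error of the masked estimator}\label{sec:main1}

\begin{theorem}\label{thm:upper}
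Under Assumptions \ref{as:A} and \ref{as:w}, for every $n$ and every interval $I$,
\begin{equation}\label{eq:upper}
\Av_I\big[\|u_i-\hat u_i\|^2\big]\lesssim\Big(\frac{p^2\iota_I}{n}\Big)^{1/4}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

When $\iota_I\asymp1/p$, the theorem requires only $n\gg p$. Each entry of $\hat C$ can then have an error almost $\sqrt p$ times larger than an eigengap. The proof avoids perturbation series. It shows that the law of each matrix on the segment from $C$ to $\hat C$ is dominated by the law of $C$, outside an event of small probability. A first-order bound, averaged over the ensemble, therefore holds along the whole segment.

\subsection{Main result 2: Lower bound for all estimators}\label{sec:main2}

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:A} and \ref{as:w}, for every estimator, every interval $I$ and every $2\le R\le p$,
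\begin{equation}\label{eq:lower}
\Av_I\big[\ip{v_i}{u_i}^2\big]\lesssim\nu_I\Big(\frac{Rn}{p^2}\Big)+(\log R)^{-1/10}.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:lemma} and~\ref{app:lower}.

We always have $\nu_I(s)\le ps$. Taking $R=\sqrt{p/n}$ gives, for every ensemble \eqref{eq:model} and every $n\le p/4$,
\begin{equation}\label{eq:universal}
\frac1p\,\E\sum_{i=1}^p\ip{v_i}{u_i}^2\lesssim\big(\log(p/n)\big)^{-1/10}.
\end{equation}
Thus at least order $p$ samples are always needed for the eigenvectors, although $n\gg\log p$ suffices to estimate $C$ in operator norm.

Now consider a sequence of ensembles with $p\to\infty$ and with $k,K$ fixed. We say that the eigenvectors in $I$ are \emph{spread over $m=m_p$ coordinates} if
\[
\iota_I=\mathcal O(1/m)\qquad\text{and}\qquad\nu_I(s_p/m)\to0\ \text{ whenever } s_p\to0 .
\]
The first condition is automatic for $m=1$, and the second is automatic for $m=p$. Letting $R\to\infty$ slowly in \eqref{eq:lower} gives the threshold \eqref{eq:threshold}.

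\begin{corollary}\label{cor}
Suppose that the eigenvectors in $I$ are spread over $m$ coordinates.
\begin{enumerate}
\item[(i)] If $nm/p^2\to\infty$, then $\Av_I[\|u_i-\hat u_i\|^2]\to0$.
\item[(ii)] If $nm/p^2\to0$, then $\Av_I[\ip{v_i}{u_i}^2]\to0$ for every estimator.
\end{enumerate}
\end{corollary}

The idea behind Theorem~\ref{thm:lower} is the following. Suppose that a real vector $v$ has substantial overlap with an eigenvector, and let $z$ be a complex number near its eigenvalue. At most scales of $\im z$, the vector $(C-z)^{-1}v$ is close to a complex multiple of a real vector, so its coordinates have a common phase modulo $\pi$. On the other hand, varying the single weight $\omega_x$ rotates the phase of coordinate $x$. Unless that coordinate is large enough to carry the common phase with it, $v$ must react to the change in $\omega_x$. The Fisher information in $n$ samples does not allow $v$ to react to all the weights at once.

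\subsection{Main result 3: Lower bound without labels}\label{sec:main3}

Let $\|u\|_{(s)}=\max_{|S|\le s}\big(\sum_{x\in S}u(x)^2\big)^{1/2}$ be the norm of the $s$ largest coordinates of $u$.

\begin{theorem}\label{thm:unlabeled}
Under Assumptions \ref{as:A} and \ref{as:w}, for every estimator, every $R\ge2$ and every $0<\varepsilon\le1$,
\begin{equation}\label{eq:unlabeled}
\frac1p\,\E\,\#\Big\{j:\ \max_i|\ip{v_i}{u_j}|\ge\|u_j\|_{(Rn)}+\varepsilon\Big\}\lesssim\varepsilon^{-9}(\log R)^{-1/10}.
\end{equation}
The same bound holds if $v_1,\dots,v_p$ are the eigenvectors of $C+n^{-1/2}\operatorname{diag}(g)$, where $g$ is an independent standard Gaussian vector.
\end{theorem}

The proof is in Appendices~\ref{app:lemma} and~\ref{app:unlabeled}.

The right-hand side does not depend on $p$. Apart from a small fraction of exceptions, an eigenvector that can be learned from $n$ samples is localized on $\mathcal O(n)$ coordinates. This holds even when localized and delocalized eigenvectors share the same part of the spectrum.

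The last sentence of the theorem is a noise-sensitivity result for the Anderson model on any graph of bounded degree: take $\mathcal G$ without edges, and let $A$ be the Laplacian of the graph in question. Noise of variance $t\gg1/m$ in the potential destroys almost all eigenvectors with $\|u\|_4^4\le1/m$, since $\|u\|_{(s)}^4\le s\|u\|_4^4$.

\section{Examples for the main results}\label{sec:examples}

\subsection{Laplacians of $k$-regular graphs}

The test ensemble of \citet{trm} has unit edge weights and no vertex weights, so Assumption~\ref{as:w} fails. Recent results on random regular graphs let us treat it directly, at the cost of logarithms.

\begin{proposition}\label{prop:rrg}
Fix $k\ge3$. Let $C$ be the Laplacian of a uniformly random simple $k$-regular graph on $p$ vertices, and let $\hat C$ be the masked estimator for this graph, with $A=0$. There is a constant $c$ such that $n\ge p(\log p)^c$ implies
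\[
\frac1p\,\E\sum_{i=1}^p\|u_i-\hat u_i\|^2\to0\qquad\text{as } p\to\infty .
\]
\end{proposition}

The proof is in Appendix~\ref{app:rrg}. Masking thus lowers the sufficient sample size for this ensemble to $p^{1+o(1)}$.

Someone who knew that the entries are integers could simply round $\tilde C$, and the masked estimator makes no use of this. Without such knowledge the exponent cannot be lowered. If the diagonal of the Laplacian is perturbed by smoothly distributed independent weights of any fixed size, then \eqref{eq:universal}, with $A$ equal to the Laplacian, shows that every estimator fails for $n=o(p)$.

\subsection{Strongly heterogeneous variances}

Let $A=0$, let the edge weights be at most $1$, and let the vertex densities have sufficiently small supremum, depending on $k$. Localization at large disorder \citep[Chapters 6 and 7]{aw} gives
\[
\E\sum_i|u_i(x)u_i(y)|\lesssim(2k)^{-\operatorname{dist}(x,y)} .
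\]
Summing over $x$ and $y$ gives $\Av_I[\|u_i\|_1^2]\lesssim1$. Hence $\nu_I(s)\le\sqrt s\,\Av_I[\|u_i\|_1]\lesssim\sqrt s$, and Corollary~\ref{cor} applies with $m=1$. On every graph of bounded degree the threshold is then $n\asymp p^2$, in spite of the sparsity.

\subsection{Known blocks with unknown variances}

Let $\mathcal G$ have no edges, and let $A$ be block diagonal with $p/m$ blocks equal to $3I+W$. Here $W$ is a typical $m\times m$ matrix from the Gaussian orthogonal ensemble (GOE), scaled to have limiting spectrum $[-2,2]$, and $m\to\infty$. Let the vertex weights have a common density that is positive inside a sufficiently short interval and zero outside it.

Delocalization for deformed Wigner matrices \citep{ls,lssy} gives $\max_i\|u_i\|_\infty^2\le m^{-1+o(1)}$ in each block, except with probability $\mathcal O(1/m)$. Thus $\iota_I\le m^{-1+o(1)}$, while $\nu_I(s)\le ms$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the threshold is $p^2m^{-1+o(1)}$. Every exponent between $p$ and $p^2$ therefore occurs.

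Applying Theorem~\ref{thm:upper} to each block separately recovers almost all eigenvectors, without their global labels, from $m^{1+o(1)}$ samples. Hence $Rn$ in Theorem~\ref{thm:unlabeled} cannot be replaced by $Rn^a$ for any $a<1$.

\section{Discussion}\label{sec:discussion}

Formula \eqref{eq:anderson} depends only on the population eigenvalues, because the Wishart model is invariant under rotations. Sparsity singles out a basis, and the shape of the eigenvectors in that basis then determines the sample size.

Our results have four limitations. First, they concern all but a small fraction of the eigenvectors. The heavy tail found by \citet{trm} suggests that a few eigenvectors, with unusually small gaps, need many more samples. Second, Theorem~\ref{thm:upper} uses the mean of $u_i(x)^2$ under the weights $u_i(x)^2$, whereas Theorem~\ref{thm:lower} uses its typical value. These differ for multifractal eigenvectors, and there the two theorems only bracket the threshold. Third, the rates in \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:unlabeled} are unlikely to be optimal, and the constants deteriorate as the weights become less random.

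Finally, we have not verified $\iota_I=\mathcal O(1/p)$ for a sparse ensemble with disorder of fixed strength. Weakly disordered random regular graphs are the natural candidate, in view of the GOE statistics obtained for a closely related model by \citet{oai2}. Corollary~\ref{cor} would turn such a bound into the threshold $n\asymp p$, with no logarithms.

\appendix
\section*{Appendices}

\section{Derivation of main result 1}\label{app:upper}

We use the estimates of \citet{wegner} and \citet{minami}; see \citet{cgk} for an arbitrary background matrix. Add to a fixed real symmetric $p\times p$ matrix a diagonal matrix whose entries are independent with densities at most $M$. The number $N(U)$ of eigenvalues in an interval $U$ then satisfies
\begin{equation}\label{eq:wm}
\E N(U)\le\pi Mp|U|,\qquad \E\big[N(U)(N(U)-1)\big]\le(\pi Mp|U|)^2 .
\end{equation}
Conditioning on the edge weights shows that these bounds hold for $C$, with $M=K^2$.

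Put $\epsilon=(p^2\iota_I/n)^{1/4}$. We may assume $0<\epsilon\le1$. It is enough to prove
\begin{equation}\label{eq:goal}
\Av_I\big[\|u_i-\hat u_i\|^2\big]\lesssim\epsilon+p/n .
\end{equation}
Indeed, the left-hand side is also at most $2\Av_I[1]\le2p\iota_I$, and $\min\{p/n,p\iota_I\}\le\epsilon^2$. In proving \eqref{eq:goal} we may assume $n\ge p$.

\paragraph{Step 1: the sampling error as a function of the weights.}
Represent the data as
\[
X_t=Z_t+\sum_\alpha\sqrt{\omega_\alpha}\,z_{t\alpha}b_\alpha ,
\]
where $Z_t\sim\mathcal N(0,A)$ and $z_{t\alpha}\sim\mathcal N(0,1)$ are independent of each other and of $\omega$. Write $Z$ for all these Gaussian variables. The matrices $b_\alpha b_\alpha^T$ form a basis of the symmetric matrices supported on the diagonal and the edges. For $\omega$ in the cube $Q$ with sides $[1/K,K]$, we can therefore define $\xi(\omega)=\xi(\omega,Z)$ by
\[
\hat C-C=\sum_\alpha\xi_\alpha(\omega)\,b_\alpha b_\alpha^T .
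\]
Explicitly, $\xi_{xy}=-(\hat C-C)_{xy}$, and $\xi_x$ is the sum of row $x$ of $\hat C-C$.

Each $\xi_\alpha$ is a sum of boundedly many centered empirical second moments of coordinates of $(Z_t,z_t)$. The coefficients have the form $\pm1$, $\pm\sqrt{\omega_\beta}$ or $\pm\sqrt{\omega_\beta\omega_{\beta'}}$, and all indices involved lie within bounded graph distance of $\alpha$. Hence there are variables $\Delta_\alpha=\Delta_\alpha(Z)$ such that
\begin{equation}\label{eq:Delta}
|\xi_\alpha|+|\partial_\beta\xi_\alpha|\le\Delta_\alpha\ \text{ on }Q,\qquad\E\Delta_\alpha^4\lesssim n^{-2},
\end{equation}
and $\partial_\beta\xi_\alpha=0$ unless $\beta$ is within bounded distance of $\alpha$. For fixed $\omega\in Q$ and a fixed vector $c$, we also have
\begin{equation}\label{eq:var}
\E_Z\ip{c}{\xi}^2\lesssim\frac{\|c\|^2}{n},\qquad\E_Z\Big(\sum_\alpha\partial_\alpha\xi_\alpha\Big)^2\lesssim\frac pn .
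\end{equation}
To see this, note that each expression is the centered empirical mean of a quadratic form $y^TBy$ in a Gaussian vector whose covariance has norm at most $K$. Its variance is at most $2K^2\|B\|_F^2/n$, where $\|\cdot\|_F$ is the Frobenius norm. Each entry of $B$ involves boundedly many $\alpha$, and conversely, so $\|B\|_F^2\lesssim\|c\|^2$ and $\|B\|_F^2\lesssim p$ respectively.

\paragraph{Step 2: a change of variables.}
For $0\le s\le1$, put $\omega^s=\omega+s\xi(\omega)$, so that $C(\omega^1)=\hat C$. Let $\mathcal E$ be the event that the three quantities
\[
\sum_\alpha\frac{\Delta_\alpha^2}{\psi_\alpha(\omega_\alpha)^2},\qquad
\Big|\sum_\alpha\partial_\alpha\xi_\alpha(\omega)\Big|,\qquad
\Big|\sum_\alpha\frac{\psi_\alpha'(\omega_\alpha)}{\psi_\alpha(\omega_\alpha)}\,\xi_\alpha(\omega)\Big|
\]
are all at most a small constant $c_0=c_0(k,K)$. Since $\E\psi_\alpha(\omega_\alpha)^{-2}\le K$, Markov's inequality with \eqref{eq:Delta} and \eqref{eq:var} gives $\mathbb P(\mathcal E^c)\lesssim p/n$. We claim that $\omega^s\in Q$ on $\mathcal E$, and that for all $s\in[0,1]$ and all measurable $f\ge0$,
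\begin{equation}\label{eq:change}
\E\big[\one_{\mathcal E}f(\omega^s,Z)\big]\le e^3\,\E f(\omega,Z).
\end{equation}

Because $\psi_\alpha\le K$, the first of the three quantities also controls $\sum\Delta_\alpha^2$ and $\sum\Delta_\alpha^2/\psi_\alpha$. On $\mathcal E$, the Jacobian matrix thus satisfies $\sup_Q\|D\xi\|_F\le1/2$. The map $\omega\mapsto\omega^s$ is then injective on $Q$, and
\[
\log\det(I+sD\xi)\ge-|\operatorname{Tr}D\xi|-\|D\xi\|_F^2\ge-1 .
\]
Next let $y_\alpha=\psi_\alpha(\omega^s_\alpha)/\psi_\alpha(\omega_\alpha)-1$. By Taylor's theorem,
\[
|y_\alpha|\le K\Delta_\alpha/\psi_\alpha\le1/2,\qquad|y_\alpha-s\xi_\alpha\psi_\alpha'/\psi_\alpha|\le K\Delta_\alpha^2/\psi_\alpha .
\]
For small $c_0$ it follows that $\sum\log(1+y_\alpha)\ge\sum y_\alpha-\sum y_\alpha^2\ge-1$. The joint density $\varphi$ of the weights therefore satisfies $\varphi(\omega^s)\ge e^{-2}\varphi(\omega)>0$. In particular $\omega^s\in Q$, and
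\[
\varphi(\omega)\le e^3\varphi(\omega^s)\det(I+sD\xi(\omega))\qquad\text{on }\mathcal E .
\]
Changing variables at fixed $Z$ proves \eqref{eq:change}.

\paragraph{Step 3: matrix elements along the segment.}
Let $q_i=\|u_i\|_4^2$ and $c^{ij}_\alpha=\ip{b_\alpha}{u_i}\ip{b_\alpha}{u_j}$, both regarded as functions of $\omega$. The Cauchy--Schwarz inequality and the degree bound give $\|c^{ij}\|^2\lesssim q_iq_j$.

Put $\varrho=(\sum_\alpha\Delta_\alpha^4)^{1/2}$. By \eqref{eq:Delta} and the locality of $\xi$, we have $\|\xi(\omega)-\xi(\omega^s)\|\lesssim\varrho$ on $\mathcal E$. Moreover $\E\varrho^2\lesssim p/n^2\le1/n$. Define
\begin{equation}\label{eq:mu}
\mu_{ij}(\omega,Z)=|\ip{c^{ij}(\omega)}{\xi(\omega)}|+\varrho\sqrt{q_iq_j},\qquad\text{so that}\quad\E_Z\,\mu_{ij}^2\lesssim\frac{q_iq_j}{n}.
\end{equation}
The $(i,j)$ entry of $\frac{d}{ds}C(\omega^s)$ in the eigenbasis of $C(\omega^s)$ equals $\ip{c^{ij}(\omega^s)}{\xi(\omega)}$. On $\mathcal E$, its absolute value is $\lesssim\mu_{ij}(\omega^s,Z)$.

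\paragraph{Step 4: motion of the isolated eigenvectors.}
Let
\[
d_i=\min\Big\{p\min_{j\ne i}|\lambda_i-\lambda_j|,\ \operatorname{dist}(\lambda_i,\R\setminus I)\Big\},\qquad
\Theta_i(\omega)=\chi(d_i/\epsilon)\,u_iu_i^T ,
\]
where $\chi$ is $0$ on $[0,1]$, is $1$ on $[2,\infty)$, and is linear in between. The function $s\mapsto\Theta_i(\omega^s)$ is Lipschitz. On $\mathcal E$, the first-order perturbation formulas give $\|\frac d{ds}\Theta_i(\omega^s)\|_F\lesssim f_i(\omega^s,Z)$ for almost every $s$, where
\[
f_i=\one\{d_i\ge\epsilon\}\bigg[\Big(\sum_{j\ne i}\frac{\mu_{ij}^2}{(\lambda_i-\lambda_j)^2}\Big)^{1/2}+\frac p\epsilon\sum_{|j-i|\le1,\ \lambda_j\in I}\mu_{jj}\bigg].
\]
The restriction $\lambda_j\in I$ is allowed because a neighbor affects the cutoff only when it lies within $2\epsilon/p<\epsilon$ of $\lambda_i$.

Fix $\omega$, write $q_I=\sum_{\lambda_j\in I}q_j$, and apply \eqref{eq:mu}. The second term in the bracket contributes $\lesssim pq_I/(\epsilon\sqrt n)$ to $\E_Z\sum_if_i$. We split the first term according to whether $\lambda_j\in I$. If $d_i\ge\epsilon$, then $q_j\le1\le pq_i$ gives
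\[
\sum_{\lambda_j\notin I}\frac{q_iq_j}{(\lambda_i-\lambda_j)^2}\le\frac{pq_i}{\epsilon^2}\le\Big(\frac{pq_i}{\epsilon}\Big)^2 .
\]
The eigenvalues with $d_i\ge\epsilon$ are at distance at least $\epsilon/p$ from all others. Hence $\sum_{i\ne j:\,d_i\ge\epsilon}(\lambda_i-\lambda_j)^{-2}\lesssim(p/\epsilon)^2$ for every $j$. By Cauchy--Schwarz,
\[
\sum_{i:\,d_i\ge\epsilon}\Big(q_i\sum_{j\ne i,\ \lambda_j\in I}\frac{q_j}{(\lambda_i-\lambda_j)^2}\Big)^{1/2}\lesssim\frac p\epsilon\,q_I .
\]
Altogether, $\E_Z\sum_if_i\lesssim pq_I/(\epsilon\sqrt n)$. Since $\E q_I\le p\sqrt{\iota_I}$, integrating \eqref{eq:change} over $s$ gives
\begin{equation}\label{eq:motion}
\frac1p\,\E\Big[\one_{\mathcal E}\sum_i\|\Theta_i(\omega^1)-\Theta_i(\omega)\|_F\Big]\lesssim\frac{p\sqrt{\iota_I}}{\epsilon\sqrt n}=\epsilon .
\end{equation}

If $d_i(\omega)\ge2\epsilon$, then $\Theta_i(\omega)=u_iu_i^T$, while $\Theta_i(\omega^1)$ is a multiple of $\hat u_i\hat u_i^T$. In that case
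\[
\|\Theta_i(\omega^1)-\Theta_i(\omega)\|_F\ge\big(1-\ip{u_i}{\hat u_i}^4\big)^{1/2}\ge\tfrac12\|u_i-\hat u_i\|^2 .
\]
It remains to count the indices with $\lambda_i\in I$ and $d_i<2\epsilon$. By the first bound in \eqref{eq:wm}, the expected number of eigenvalues within $2\epsilon$ of an endpoint of $I$ is $\lesssim p\epsilon$. Cover $[0,\Lambda]$ by $\mathcal O(p/\epsilon)$ half-overlapping intervals of length $4\epsilon/p$. By the second bound, the expected number of eigenvalues with a neighbor within $2\epsilon/p$ is also $\lesssim p\epsilon$. Together with \eqref{eq:motion} and $\mathbb P(\mathcal E^c)\lesssim p/n$, this proves \eqref{eq:goal}. \qed

\section{A resolvent inequality for main results 2 and 3}\label{app:lemma}

Write $\partial_x$ for the derivative in the vertex weight $\omega_x$, with the data held fixed. Let $s_x$ be $\partial_x$ of the log-likelihood. The Fisher information matrix is
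\[
\E[s_xs_y\mid\omega]=\tfrac n2\big((C^{-1})_{xy}\big)^2 .
\]
Its row sums, and hence its norm, are at most $nK^2/2$. Let $\Phi$ be a square-integrable function of $\omega$ and the data, with values in a finite-dimensional Hilbert space. Applying Cauchy--Schwarz to each real coordinate of $\Phi$ gives
\begin{equation}\label{eq:fisher}
\sum_x\big\|\E[s_x\Phi\mid\omega]\big\|^2\lesssim n\,\E\big[\|\Phi\|^2\mid\omega\big].
\end{equation}
Apart from smoothness of the likelihood, this is the only property of the data that we use. It also holds when the data are $\omega_x+n^{-1/2}g_x$, $1\le x\le p$, for which the Fisher information is $nI$. That case gives the last sentence of Theorem~\ref{thm:unlabeled}.

\paragraph{Notation.}
Let $z=\lambda+\mathrm i\eta$ with $\eta>0$, and let $G=(C-z)^{-1}$. For an estimator $v_1,\dots,v_p$, put
\[
w_{xi}=(Gv_i)(x),\qquad
\Gamma_x=\|Ge_x\|^2=\frac{\im G_{xx}}{\eta}=\sum_i|w_{xi}|^2,\qquad
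c_{xi}=\frac{|w_{xi}|^2}{\Gamma_x},\qquad
\zeta_x=-\frac1{G_{xx}} .
\]
From $\partial_xG=-Ge_xe_x^TG$ we obtain
\begin{equation}\label{eq:rankone}
\partial_xw_{xi}=-G_{xx}w_{xi},\qquad\partial_xc_{xi}=0,\qquad\partial_x\zeta_x=-1 .
\end{equation}
In particular, $\im\zeta_x>0$ does not depend on $\omega_x$.

Fix an integer $r\ge1$. We define probability vectors $(\pi_{ij})_j$ and cutoffs $\tau_{xi}\in[0,1]$ in one of two ways.
\begin{itemize}
\item[(L)] \emph{With labels}, for $p\ge r$. Split $\{1,\dots,p\}$ into blocks of consecutive labels, with sizes between $r$ and $2r$. Let $(\pi_{ij})_j$ be uniform on the block containing $i$, and let $\tau_{xi}=1$.
\item[(U)] \emph{Without labels.} Let $\pi_{ij}=\ip{v_i}{u_j}^2$ and $\tau_{xi}=(1-c_{xi})^r$.
\end{itemize}
In both cases set
\[
\gamma_i=\sum_j\frac{\pi_{ij}}{\lambda_j-z},\qquad T_{xi}=\bar\gamma_i\,w_{xi}.
\]
The number $\gamma_i$ supplies the common phase mentioned in section~\ref{sec:main2}. We have
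\begin{equation}\label{eq:slow}
\partial_x\tau_{xi}=0,\qquad\tau_{xi}|\partial_x\gamma_i|\le\Gamma_x/r .
\end{equation}
In case (L), the inequality follows from $\partial_x\lambda_j=u_j(x)^2$, which holds almost everywhere. In case (U), it follows from $\partial_x\gamma_i=-w_{xi}^2$ and $c(1-c)^r\le1/r$.

Let $J=[-1,\Lambda+1]$ and
\[
\M[F]=\frac{\eta^3}{p}\,\E\int_J\sum_{x,i}F_{xi}\,d\lambda .
\]
Since $|\gamma_i|\le1/\eta$,
\begin{equation}\label{eq:mass}
\eta^3\sum_i|T_{xi}|^2\le\im G_{xx},\qquad\int_\R\im G_{xx}\,d\lambda=\pi,\qquad\M[|T|^2]\le\pi .
\end{equation}

\begin{lemma}\label{lem}
Let $\delta=r^{-1/10}$ and $\eta_0>0$. In either case there is a deterministic $\eta\in[\eta_0,2^r\eta_0]$ such that
\[
\M\big[\tau|T|^2\,\one\{\im G_{xx}\ge1/\kappa\}\big]\lesssim\delta
\qquad\text{for all}\quad0<\kappa\le\min\Big\{\frac1\delta,\frac{16^{-r}}{n\eta}\Big\}.
\]
\end{lemma}

\begin{proof}
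\emph{Step 1: at some scale, $T$ is nearly real.}
Expand $v_i$ in the real basis $(u_j)$ and use
\[
\im\frac1{(\lambda_l-\bar z)(\lambda_j-z)}=\frac{\eta(\lambda_l-\lambda_j)}{|\lambda_l-z|^2|\lambda_j-z|^2}.
\]
Jensen's inequality in the index $l$ gives
\[
\sum_x(\im T_{xi})^2\le\sum_{j,l}\ip{v_i}{u_j}^2\,\pi_{il}\,\frac{\eta^2(\lambda_l-\lambda_j)^2}{|\lambda_l-z|^4|\lambda_j-z|^4}.
\]
For real $a\ne b$, the integral
\[
\int_0^\infty\!\!\int_\R\frac{\eta^4(a-b)^2}{|a-z|^4|b-z|^4}\,d\lambda\,d\eta
\]
is finite, because the integrand is bounded and decays like $|z|^{-4}$. By scaling, it does not depend on $a$ and $b$. The weights $\ip{v_i}{u_j}^2\pi_{il}$ do not depend on $z$, and they sum to one over $j$ and $l$. Hence $\int_0^\infty\M[(\im T)^2]\,d\eta/\eta\lesssim1$.

We can therefore fix $\eta\in[\eta_0,2^r\eta_0]$ with $\M[(\im T)^2]\lesssim1/r$. By \eqref{eq:mass} and Cauchy--Schwarz,
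\begin{equation}\label{eq:real}
\M\big[|T|\,|\im T|\big]\lesssim r^{-1/2}=\delta^5 .
\end{equation}

\emph{Step 2: integration by parts in one weight.}
Define
\[
a_x=\min\{1,\psi_x(\omega_x)/\delta\}\,\min\{\im\zeta_x,\kappa\},\qquad\beta_x=\frac{\partial_x(a_x\varphi_x)}{\varphi_x}.
\]
The second factor of $a_x$ does not depend on $\omega_x$. The function $\beta_x$ is real, and
\begin{equation}\label{eq:a}
|\beta_x|\le3K\kappa/\delta\lesssim\delta^{-2},\qquad a_x\le\kappa,\qquad a_x|G_{xx}|\le1,\qquad a_x\Gamma_x\le1/\eta .
\end{equation}
The product of $a_x\tau_{xi}T_{xi}^2\varphi_x$ with the likelihood is a compactly supported Lipschitz function of $\omega_x$, so its derivative integrates to zero. We then integrate over the other weights and the data. By \eqref{eq:rankone}, and omitting the indices of $\tau$ and $T$,
\begin{equation}\label{eq:ibp}
2\,\E[a_x\tau G_{xx}T^2]=\E[\beta_x\tau T^2]+2\,\E[a_x\tau Tw_{xi}\,\partial_x\bar\gamma_i]+\E[s_xa_x\tau T^2].
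\end{equation}

Take imaginary parts, and substitute $T^2=|T|^2+2\mathrm iT\im T$ in the left-hand side and in the first term on the right. The term $\beta_x\tau|T|^2$ is real and drops out. By \eqref{eq:real} and \eqref{eq:a}, the terms containing $\im T$ contribute $\lesssim\delta^3$ to $\M$. By \eqref{eq:slow} and \eqref{eq:a},
\[
\eta^3\sum_ia_x\tau_{xi}|T_{xi}||w_{xi}||\partial_x\gamma_i|\le\frac\eta r\sum_i|w_{xi}|^2=\frac{\im G_{xx}}r ,
\]
so the second term on the right contributes at most $2\pi/r$. Thus
\begin{equation}\label{eq:afteribp}
\M\big[a_x\im G_{xx}\,\tau|T|^2\big]\lesssim\delta^3+\big|\M[s_xa_x\tau T^2]\big| .
\end{equation}

\emph{Step 3: the contribution of the data.}
In both cases $\tau_{xi}$ is a polynomial in $c_{xi}$ whose coefficients have absolute sum at most $2^r$. For the monomial of degree $l$, use the bilinear pairing of tensors to write
\[
\sum_ic_{xi}^lT_{xi}^2=\Xi_x\cdot\Phi,\qquad
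\Xi_x=\Gamma_x^{-l}(Ge_x)^{\otimes(l+2)}\otimes(\overline{Ge_x})^{\otimes l},\qquad
\Phi=\sum_i\bar\gamma_i^2\,v_i^{\otimes(2l+2)}.
\]
The tensor $\Xi_x$ does not depend on the data, and $\|\Xi_x\|=\Gamma_x$. The tensor $\Phi$ does not depend on $x$, and $\|\Phi\|^2=\sum_i|\gamma_i|^4$ because the $v_i$ are orthonormal. By \eqref{eq:fisher},
\[
\Big|\sum_xa_x\,\Xi_x\cdot\E[s_x\Phi\mid\omega]\Big|\lesssim\sqrt n\,\Big(\sum_xa_x^2\Gamma_x^2\Big)^{1/2}\Big(\E\Big[\sum_i|\gamma_i|^4\Bigm|\omega\Big]\Big)^{1/2}.
\]
By \eqref{eq:a}, we have $a_x^2\Gamma_x^2\le\kappa\eta^{-2}\im G_{xx}$, whose integral in $\lambda$ is $\pi\kappa\eta^{-2}$. By Jensen's inequality, $\int|\gamma_i|^4d\lambda\le\pi/(2\eta^3)$. One more application of Cauchy--Schwarz gives
\[
\big|\M[s_xa_x\tau T^2]\big|\lesssim2^r\sqrt{n\kappa\eta}\le2^{-r}\le\delta^3 .
\]
The right-hand side of \eqref{eq:afteribp} is therefore $\lesssim\delta^3$.

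\emph{Step 4: removal of the factor $a_x\im G_{xx}$.}
Let $\theta_x=\arg\zeta_x\in(0,\pi)$. If $\im G_{xx}\ge1/\kappa$, then $\im\zeta_x\le1/|G_{xx}|\le\kappa$. If in addition $\psi_x(\omega_x)\ge\delta$ and $\sin\theta_x\ge\delta$, then
\[
a_x\im G_{xx}=\sin^2\theta_x\ge\delta^2 .
\]
By Step 3, such terms contribute $\lesssim\delta$ to the quantity in the lemma.

We bound the other terms using \eqref{eq:mass}. The event $\psi_x(\omega_x)<\delta$ does not depend on $\lambda$ and has probability at most $K\delta^2$, so it contributes at most $\pi K\delta^2$. By \eqref{eq:rankone}, $\partial_x\theta_x=\im G_{xx}$. Integrating first over $\omega_x$ thus gives, for each $\lambda$,
\[
\E\big[\im G_{xx}\,\one\{\sin\theta_x<\delta\}\big]\le K^2\int_0^\pi\one\{\sin\theta<\delta\}\,d\theta\le\pi K^2\delta .
\]
Since $J$ is bounded, this completes the proof.
\end{proof}

In the next two Appendices we take
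\begin{equation}\label{eq:r}
r=\Big\lfloor\frac{\log_2R}{11}\Big\rfloor,\qquad\delta=r^{-1/10}\lesssim(\log R)^{-1/10}.
\end{equation}
We may assume $r\ge1$, since both theorems are trivial for bounded $R$.

\section{Derivation of main result 2}\label{app:lower}

We may replace $I$ by $I\cap J$. Apply Lemma~\ref{lem} in case (L), with $\eta_0=r^2/p$ and with $\kappa$ equal to its largest allowed value. Since $p\ge R\ge2^{11r}$, we have $\eta\le r^22^r/p\le\delta^2$.

We first bound the terms that the lemma leaves out. We claim that
\begin{equation}\label{eq:light}
\frac1p\,\E\int_I\sum_x\im G_{xx}\,\one\{\im G_{xx}<1/\kappa\}\,d\lambda\lesssim\delta+\nu_I(Rn/p^2).
\end{equation}
This is clear if $\kappa=1/\delta$. Otherwise $\kappa\eta=16^{-r}/n$. Expand the factor $\im G_{xx}=\sum_ju_j(x)^2\eta/|\lambda_j-z|^2$, and divide the pairs $(j,x)$ into three groups.
\begin{itemize}
\item If $\lambda_j\notin I$, then $\int_I\eta|\lambda_j-z|^{-2}d\lambda\le\min\{\pi,\eta/\operatorname{dist}(\lambda_j,I)\}$. We apply \eqref{eq:wm} to those $\lambda_j$ within $\sqrt\eta$ of $I$. The group contributes $\lesssim\sqrt\eta\le\delta$.
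\item The pairs with $\lambda_j\in I$ and $u_j(x)^2\le Rn/p^2$ contribute at most $\pi\nu_I(Rn/p^2)$.
\item For the remaining pairs, $\im G_{xx}<1/\kappa$ implies $|\lambda_j-z|^2>\kappa\eta\,u_j(x)^2\ge\ell^2$, where $\ell=4^{-r}\sqrt R/p$. This group contributes at most
\[
\int_\R\frac{2\eta}{t^2+\ell^2}\,dt=\frac{2\pi\eta}{\ell}\le\frac{2\pi r^28^r}{\sqrt R}\lesssim\delta .
\]
\end{itemize}
This proves \eqref{eq:light}. Combining it with \eqref{eq:mass} and the lemma, we obtain
\begin{equation}\label{eq:total}
\frac{\eta^3}p\,\E\sum_i\int_I|\gamma_i|^2\|Gv_i\|^2\,d\lambda\lesssim\delta+\nu_I(Rn/p^2).
\end{equation}

Call $i$ \emph{regular} if $[\lambda_i-\eta,\lambda_i+\eta]\subset I$ and the eigenvalues in the block of $i$ span an interval of length at most $\eta$. At most $\Lambda/\eta$ blocks have a larger span, and they contain at most $2r\Lambda/\eta\le2\Lambda p/r$ labels. Together with \eqref{eq:wm}, this gives $\Av_I[\one\{i\text{ is not regular}\}]\lesssim\delta$.

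If $i$ is regular and $|\lambda-\lambda_i|\le\eta$, then
\[
|\gamma_i|\ge\im\gamma_i\ge\frac1{5\eta},\qquad\|Gv_i\|^2\ge\frac{\ip{v_i}{u_i}^2}{2\eta^2}.
\]
Hence $\eta^3\int_I|\gamma_i|^2\|Gv_i\|^2d\lambda\ge\ip{v_i}{u_i}^2/25$. Substituting this into \eqref{eq:total} proves \eqref{eq:lower}. \qed

\section{Derivation of main result 3}\label{app:unlabeled}

Apply Lemma~\ref{lem} in case (U) with $\eta_0=32^{-r}\delta/n$. Then $\eta\le16^{-r}\delta/n\le1$, so the value $\kappa=1/\delta$ is allowed. For each $i$ and $\lambda$, let
\[
S_i=\big\{x:\ \im G_{xx}\ge\delta,\ \ c_{xi}>1/(2r)\big\}.
\]
On $S_i$ we have $|w_{xi}|^2\ge\delta/(2r\eta)$, while $\sum_x|w_{xi}|^2\le\eta^{-2}$. By \eqref{eq:r},
\[
|S_i|\le\frac{2r}{\delta\eta}\le\frac{2r\,32^r}{\delta^2}\,n\le Rn .
\]
If $x\notin S_i$ and $\im G_{xx}\ge\delta$, then $\tau_{xi}\ge1/2$. The lemma controls these terms, and \eqref{eq:mass} controls those with $\im G_{xx}<\delta$. Thus
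\begin{equation}\label{eq:outside}
\frac{\eta^3}p\,\E\sum_i\int_J|\gamma_i|^2\,\|\one_{S_i^c}Gv_i\|^2\,d\lambda\lesssim\delta .
\end{equation}

Call $j$ a \emph{partner} of $i$ if $|\ip{v_i}{u_j}|\ge\|u_j\|_{(Rn)}+\varepsilon$. Suppose that $j$ is a partner of $i$, and let $|\lambda-\lambda_j|\le\varepsilon\eta/2$. Splitting the inner product over $S_i$ and its complement gives
\[
|\ip{v_i}{u_j}|=|\lambda_j-z|\,|u_j^TGv_i|\le\Big(1+\frac\varepsilon2\Big)\Big(\|u_j\|_{(Rn)}+\eta\|\one_{S_i^c}Gv_i\|\Big).
\]
It follows that $\eta\|\one_{S_i^c}Gv_i\|\ge\varepsilon/3$. We also have $|\gamma_i|\ge\im\gamma_i\ge\varepsilon^2/(2\eta)$. Integrating over these values of $\lambda$, we find
\[
\eta^3\int_J|\gamma_i|^2\,\|\one_{S_i^c}Gv_i\|^2\,d\lambda\ge\frac{\varepsilon^7}{36}.
\]
By \eqref{eq:outside}, the expected number of indices $i$ that have a partner is $\lesssim p\delta\varepsilon^{-7}$. Each $i$ has at most $\varepsilon^{-2}$ partners, because $v_i$ is a unit vector. This proves \eqref{eq:unlabeled}. \qed

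\section{Derivation of Proposition \ref{prop:rrg}}\label{app:rrg}

We use two known results for a uniformly random simple $k$-regular graph, with $k\ge3$ fixed.
\begin{itemize}
\item[(a)] There is a constant $c_1$ such that, with probability tending to one, every unit eigenvector satisfies $\|u\|_\infty\le(\log p)^{c_1}/\sqrt p$ \citep{hy}.
\item[(b)] Let $\rho$ be the limiting Kesten--McKay density of the Laplacian. For each $\lambda$ in the interior of its support, the point process $\{p(\lambda_i-\lambda)\}$ converges in law to the GOE bulk process with intensity $\rho(\lambda)$ (\citealp{oai1}; see also \citealp{hhw}).
\end{itemize}

Fix $\epsilon>0$, and call $i$ \emph{isolated} if $|\lambda_i-\lambda_j|>\epsilon/p$ for all $j\ne i$. We have
\[
\frac1p\,\E\,\#\{i\text{ isolated}\}=\int\E\,\#\{i\text{ isolated}:\ 0<p(\lambda_i-\lambda)<1\}\,d\lambda .
\]
The count inside the integral is a lower semicontinuous function of the point process in (b). The limit process is simple, so the intensity of its isolated points increases to $\rho(\lambda)$ as $\epsilon\downarrow0$. By Fatou's lemma, the expected fraction of isolated indices tends to one if we let $p\to\infty$ and then $\epsilon\to0$. It remains to bound the error for isolated $i$, on a fixed graph satisfying (a).

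Let $Y=\hat C-C$. The entry $u_j^TYu_l$ is the centered empirical mean of a Gaussian quadratic form. The matrix of this form is the restriction of $u_ju_l^T$ to the diagonal and the edges, and its squared Frobenius norm is at most $(k+1)\|u_l\|_\infty^2$. Hence
\[
\E(u_j^TYu_l)^2\lesssim\frac{(\log p)^{2c_1}}{np}.
\]

As in relative perturbation theory \citep{jw}, we weight $Y$ by the eigengaps. Fix an isolated $i$. Put $D_j=|\lambda_j-\lambda_i|$ for $j\ne i$, and put $D_i=\min_{j\ne i}D_j$. Let $D=\sum_jD_ju_ju_j^T$ and $\vartheta_i=\|D^{-1/2}YD^{-1/2}\|_F$. Then
\begin{equation}\label{eq:theta}
\E\vartheta_i\le(\E\vartheta_i^2)^{1/2}\lesssim\frac{(\log p)^{c_1}}{\sqrt{np}}\sum_{j\ne i}\frac1{|\lambda_i-\lambda_j|}.
\end{equation}

On the circle $|z-\lambda_i|=D_i/2$ we have $\|D^{1/2}(C-z)^{-1}D^{1/2}\|\le2$. Suppose that $\vartheta_i\le1/4$. A Neumann series shows that $C+sY-z$ is invertible on this circle for all $s\in[0,1]$, and that
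\[
\|(\hat C-z)^{-1}-(C-z)^{-1}\|\le8\vartheta_i/D_i .
\]
The circle therefore encloses exactly the $i$th eigenvalue of $\hat C$. Integrating around it gives $\|\hat u_i\hat u_i^T-u_iu_i^T\|\le4\vartheta_i$. This bound is trivial when $\vartheta_i>1/4$, so in all cases $\|u_i-\hat u_i\|^2\le8\vartheta_i$.

For each $j$, the sum of $|\lambda_i-\lambda_j|^{-1}$ over isolated $i\ne j$ is $\lesssim(p/\epsilon)\log p$. Summing \eqref{eq:theta} gives
\[
\frac1p\sum_{i\text{ isolated}}\E\|u_i-\hat u_i\|^2\lesssim\frac{(\log p)^{c_1+1}}{\epsilon}\sqrt{\frac pn}.
\]
This tends to zero when $n\ge p(\log p)^{2c_1+3}$, which proves the proposition. \qed

\end{document}
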